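# Optimal bound preserving preconditioning for a 3D coercive contact problem discretized by Total BETI

Claude

*Autonomous unpublished manuscript*

**Abstract**

Total BETI algorithms for contact problems do without the standard preconditioners because these destroy the bound constraints. We determine the price of keeping the bounds for a clamped elastic cube in frictionless contact, discretized on uniform meshes of size $h=2^{-k}$. We admit every linear substitution, possibly with redundant variables, that results in a purely bound constrained problem. Its quality is measured by a condition number that controls a restarted gradient projection method and equals the spectral condition number for invertible substitutions. For the dual problem, the best possible order is $1/h$. For the primal problem, it is exactly $\log(1/h)$, although invertible substitutions cannot beat $1/h$ and multilevel nodal bases cannot beat $h^{-1/2}$. The optimal substitution has polynomial size, but we only prove its existence. An explicit one has condition number $O(\log^3(1/h))$, and its part acting on the $N$ contact nodes costs $O(N\log^3N)$ operations.

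**Keywords** Contact problems, BETI, bound constraints, preconditioning, generating systems, lower bounds.

**AMS Subject Classifications:** 65N38, 65N55, 65K05, 65F08

## 1 Introduction

An iterative solver for a contact problem needs constraints with a cheap projection, such as bounds on the variables, and it needs a preconditioner. These demands conflict, since a good preconditioner mixes the variables. Bouchala, Dostál, and Sadowská [3] meet this conflict in their Total Boundary Element Tearing and Interconnecting (BETI) algorithm. They give up the polylogarithmic preconditioner of Langer and Steinbach [10], which would turn the bounds into general inequalities. They work instead with a condition number $O(H/h)$, where $H$ and $h$ are the decomposition and discretization parameters. For a fixed decomposition, this is $O(1/h)$. We ask how much of this loss is forced by the bounds.

The closest earlier results concern the constraint decomposition methods of Tai [19] and the related subspace corrections [1, 8, 15]. They split a nonnegative function into nonnegative multiples of multilevel nodal basis functions. The constants are polylogarithmic in two dimensions but algebraic in three. For the 3D obstacle problem, the recent analysis [20] gives the order $h^{-1}$ for constraint decomposition and $h^{-2/3}$ for monotone multigrid.

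Other approaches do not use a fixed linear substitution. They approximate a preconditioned projection by an inner iteration [16], or precondition linear systems that change with the iterate [14]. Chen, Peng, and Wang [4] minimize graph Laplacian energies subject to bounds in nearly linear time by a randomized nonlinear recursion. Thus nearly linear cost is not in itself our point. We show that one fixed linear substitution, independent of the load and the contact set, keeps the bounds and achieves polylogarithmic conditioning in 3D, and we find the best possible order.

For the model problem of [3] with $n=1/h=2^k$, and the condition number $\kappa$ of Definition 3.1, the results are as follows.

| Problem | Admitted substitutions | Smallest $\kappa$ |
|---|---|---|
| dual | all | $\asymp n$ |
| primal | invertible | $\asymp n$ |
| primal | shape regular supports on the contact face | $\gtrsim\sqrt n$ |
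| primal | all | $\asymp\log n$ |
| primal | explicit, with nearly linear cost on the contact face | $\lesssim\log^3n$ |

The lower bounds concern reformulations in which only bounds remain. They do not cover methods that retain equality constraints in an augmented Lagrangian, so they do not contradict the results of [3] for bounded $H/h$.

Our main tool is a coarse function that lives on about $\ell$ scattered nodes of an $\ell\times\ell$ square. It is suggested by two classical facts: the kernel $1/|x-x'|$ factors through integrals over lines [12], and capacity describes the hitting probabilities of branching random sets [11]. We also borrow redundant generating systems from Griebel [9], splitting by local minima from Tai [19], the recursive summation over lines from the fast Radon transform [7], lines defined by binary digits from digital nets [13], and averaging over dyadic grids from Garnett and Jones [6].

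The paper is organized as follows. Sections 2 and 3 introduce the model problem and the preconditioners, and Section 4 proves the lower bounds. Section 5 reduces the upper bounds to two estimates on a quadtree. These are proved for the explicit construction in Section 6 and for the optimal one in Section 7. Section 8 collects the main results.

## 2 Model Contact Problem

A homogeneous isotropic elastic body occupies $\Omega=(0,1)^3$. It is clamped on the face $\Gamma_u=\{x_2=0\}$ and may touch a rigid obstacle along $\Gamma_c=\{x_3=0\}$. We decompose $\Omega$ into cubes of edge $H$. Their boundaries carry matching uniform triangular meshes of size $h=1/n$, where $n=2^k\ge4$. The constants in $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ depend only on the material. The Euclidean norm is denoted by $|\cdot|$.

The Total BETI discretization [3, Section 4] gives the *primal problem*

$$\text{minimize}\quad\tfrac12v^\top\widetilde{\mathsf S}v-\mathbf r^\top v\quad\text{subject to}\quad\mathsf B_Iv\le c_I,\quad\mathsf B_Ev=0.\tag{2.1}$$

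Here $\widetilde{\mathsf S}$ is the block diagonal matrix of the approximate Steklov–Poincaré operators, and $\mathsf B_E$ enforces gluing and clamping. The vector $-\mathsf B_Iv$ lists the vertical displacements at the nodes of $\Gamma_c\setminus\Gamma_u$. We index these nodes by

$$I:=\{0,\dots,n\}\times\{1,\dots,n\},\qquad N:=|I|=n(n+1).$$

Redundant constraints are omitted, so the matrix $\mathsf B$ with the blocks $\mathsf B_I$ and $\mathsf B_E$ has full row rank.

Let the columns of $\mathsf R$ be a basis of $\operatorname{Ker}\widetilde{\mathsf S}$, and put $\mathsf F:=\mathsf B\widetilde{\mathsf S}^+\mathsf B^\top$ and $\mathsf G:=\mathsf R^\top\mathsf B^\top$. The *dual problem* has the form

$$\text{minimize}\quad\tfrac12\lambda^\top\mathsf F\lambda-\mathbf d^\top\lambda\quad\text{subject to}\quad\lambda_I\ge0,\quad\mathsf G\lambda=\mathbf e.\tag{2.2}$$

By [3, Lemma 6.1], the block of $\mathsf G$ acting on $\lambda_E$ has full row rank. After a translation and a scaling, both problems therefore read

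$$\text{minimize}\quad f(v):=\tfrac12\|v\|^2-b(v)\quad\text{over}\quad\mathcal K:=\{v\in X:\ \pi v\ge0\},\tag{2.3}$$

where $b$ is linear and $\pi:X\to\mathbb R^I$ is onto. Specifically,

- for (2.1), $X=\operatorname{Ker}\mathsf B_E$, $\|v\|^2=h^{-1}v^\top\widetilde{\mathsf S}v$, and $\pi v=-\mathsf B_Iv$;
- for (2.2), $X=\operatorname{Ker}\mathsf G$, $\|\lambda\|^2=h\lambda^\top\mathsf F\lambda$, and $\pi\lambda=\lambda_I$.

The *condensed norm* of $u\in\mathbb R^I$ is $\min\{\|v\|:\pi v=u\}$. In the primal case we write it as $\|u\|_A=(u^\top Au)^{1/2}$. In the dual case it equals $\|u\|_{A^{-1}}$, because Lagrange duality gives, for fixed $\lambda_I$,

$$\min_{\lambda_E:\ \mathsf G\lambda=0}\lambda^\top\mathsf F\lambda=\max_{\mathsf B_Ev=0}\big(2\lambda_I^\top\mathsf B_Iv-v^\top\widetilde{\mathsf S}v\big)=h^{-1}\lambda_I^\top A^{-1}\lambda_I.$$

The following standard estimates are all that we need from elasticity and boundary elements.

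**Lemma 2.1** *For all $u\in\mathbb R^I$,*

$$\|u\|_A^2\asymp\sum_{x\ne x'}\frac{(u_x-u_{x'})^2}{|x-x'|^3}+\sum_x\frac{u_x^2}{x_2},\qquad\Big(\sum_xu_x^4\Big)^{1/2}\lesssim\|u\|_A^2.\tag{2.4}$$

*Proof:* Each block of $\widetilde{\mathsf S}$ lies between the Galerkin matrices of the hypersingular operator and the exact Steklov–Poincaré operator. These two operators are spectrally equivalent [10, 18], and by scaling the constants do not depend on $H$. Thus $v^\top\widetilde{\mathsf S}v$ is equivalent to the least elastic energy of an extension of $v$ to $\Omega$.

Let $u_h$ be the piecewise linear function on $\Gamma_c$ with nodal values $u$ that vanishes for $x_2=0$. Then

$$h\|u\|_A^2\asymp\min\{\|w\|_{H^1(\Omega)}^2:\ w|_{\Gamma_u}=0,\ w|_{\Gamma_c}=u_h\}.$$

Indeed, the lower bound is Korn's inequality on $\Omega$. For the upper bound, take the Scott–Zhang interpolant $w_h$ [17] of the minimizer on a matching tetrahedral mesh, preserving its values on $\Gamma_u\cup\Gamma_c$, and restrict $(0,0,w_h)$ to the subdomain boundaries.

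By the trace theorem, the minimum is equivalent to $|u_h|^2_{H^{1/2}(\Gamma_c)}+\int_{\Gamma_c}u_h^2/x_2$. The first relation in (2.4) is the nodal form of this expression. The second follows from $H^{1/2}(\Gamma_c)\subset L^4(\Gamma_c)$. □

Let $\mathbf 1$ be the vector of ones and $\varphi_x:=x_2/n$. Lemma 2.1 implies

$$n^{-1}|u|^2\lesssim\|u\|_A^2\lesssim|u|^2,\qquad(A^{-1})_{xx}\lesssim1,\qquad\|\varphi\|_A^2\lesssim n.\tag{2.5}$$

Note also that $\mathbf 1^\top\varphi\ge N/2$.

## 3 Bound Preserving Preconditioners

**Definition 3.1** Let $\mathcal B=\{y\in\mathbb R^M:y_\alpha\ge0\text{ for }\alpha\in\mathcal I\}$, where $M$ and $\mathcal I$ are arbitrary. A linear map $T:\mathbb R^M\to X$ is a *bound preserving preconditioner* if $T(\mathcal B)=\mathcal K$. A *splitting* is a map $Y:\mathcal K\to\mathcal B$ with $TY(v)=v$. We put

$$\kappa(T,Y):=\|T\|^2\operatorname{Lip}(Y)^2,\qquad\kappa(T):=\inf_Y\kappa(T,Y),$$

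where $\mathbb R^M$ carries the Euclidean norm and $\operatorname{Lip}$ denotes the Lipschitz constant.

The substitution $v=Ty$ turns (2.3) into the minimization of $f\circ T$ subject to bounds. If $T$ is invertible, then $Y=T^{-1}$, and $\kappa(T)$ is the spectral condition number of the Hessian of $f\circ T$. In general, $\kappa$ plays the same role for the following restarted form of the FISTA algorithm [2]. Here $P$ is the componentwise projection onto $\mathcal B$.

**Algorithm 3.1. Restarted accelerated gradient projection.**

*Step 0: {Initialization.}* Choose $v^0\in\mathcal K$, $\beta\ge\|T\|^2$, and an integer $s\ge\sqrt{8\beta}\operatorname{Lip}(Y)$. Set $i:=0$.

*Step 1: {Splitting.}* Set $y^0:=z^1:=Y(v^i)$ and $\tau_1:=1$.

*Step 2: {Gradient steps.}* For $l=1,\dots,s$, set

$$y^l:=P\big(z^l-\beta^{-1}\nabla(f\circ T)(z^l)\big),\quad\tau_{l+1}:=\frac{1+\sqrt{1+4\tau_l^2}}2,\quad z^{l+1}:=y^l+\frac{\tau_l-1}{\tau_{l+1}}(y^l-y^{l-1}).$$

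*Step 3: {Restart.}* Set $v^{i+1}:=Ty^s$ and $i:=i+1$, and return to Step 1.

**Lemma 3.1** *If $v^*$ solves (2.3), then $f(v^i)-f(v^*)\le2^{-i}\big(f(v^0)-f(v^*)\big)$.*

*Proof:* By [2, Theorem 4.4], $f(Ty^s)-f(v^*)\le2\beta|y^0-y^*|^2/(s+1)^2$ for every minimizer $y^*$ of $f\circ T$ on $\mathcal B$. For $y^*=Y(v^*)$, the right-hand side is at most $\frac14\|v^i-v^*\|^2\le\frac12\big(f(v^i)-f(v^*)\big)$. □

Definition 3.1 also applies to the cone $\mathbb R^I_+$ with the condensed norm. We then speak of a *condensed* preconditioner. It is enough to study these.

**Lemma 3.2** *(i) If $T$ is bound preserving, then the nonzero columns of $\pi T$ are nonnegative and form a condensed preconditioner with condition number at most $\kappa(T)$.*

*(ii) Let $(T_c,Y_c)$ be a condensed preconditioner and splitting with condition number $\kappa_c$. Let $E$ be a linear right inverse of $\pi$, and let $T_0$ be an isomorphism of a Euclidean space onto $\operatorname{Ker}\pi$ with $\kappa_0:=\|T_0\|^2\|T_0^{-1}\|^2$. Normalize $\|T_c\|=\|T_0\|=1$. Then $T:=(ET_c,T_0)$ is bound preserving, $Y(v):=\big(Y_c(\pi v),T_0^{-1}(v-E\pi v)\big)$ is a splitting, and*

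$$\kappa(T,Y)\le(1+\|E\|^2)\big(\kappa_c+(1+\|E\|)^2\kappa_0\big).$$

*Proof:* All columns of $T$ lie in $\mathcal K$. Those with $\alpha\notin\mathcal I$ also lie in $-\mathcal K$, hence in $\operatorname{Ker}\pi$. Moreover, $\|\pi\|=1$, and the extension of least norm is a linear isometry of $\mathbb R^I$ into $X$. Composing a splitting with it proves (i). In (ii), we impose bounds on the first block of variables only, and the estimate follows from the triangle inequality. □

## 4 Lower Bounds

To bound $\kappa$ from below, we may assume by Lemma 3.2 that $T$ is a condensed preconditioner with nonzero nonnegative columns $t_\alpha$ and $\|T\|=1$. Fix a splitting $Y$ and write $\kappa=\kappa(T,Y)$. Necessarily $Y(0)=0$, so $|Y(u)|^2\le\kappa\|u\|^2$.

**Theorem 4.1** *Every bound preserving preconditioner for the dual problem has $\kappa(T)\gtrsim n$.*

*Proof:* A unit coordinate vector $\delta_x$ can be represented only by columns supported in $\{x\}$. Hence the vectors $Y(\delta_x)$ have disjoint supports. Their sum $y$ satisfies $Ty=\mathbf 1$, and (2.5) gives

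$$\frac{N^2}n\lesssim\frac{(\mathbf 1^\top\varphi)^2}{\|\varphi\|_A^2}\le\|\mathbf 1\|_{A^{-1}}^2\le|y|^2\le\kappa\sum_x(A^{-1})_{xx}\lesssim\kappa N.\qquad\square$$

We turn to the primal problem. Now $|T^\top\mu|\le\|\mu\|_{A^{-1}}$ for all $\mu$, so

$$\sum_\alpha|t_\alpha|^2=\sum_x|T^\top\delta_x|^2\lesssim N.\tag{4.1}$$

For $Z\subset I$, let $\varphi^Z$ be $\varphi$ with its entries on $Z$ set to zero, and let

$$\sigma(Z):=\sum_{\alpha:\ t_\alpha|_Z=0}(\mathbf 1^\top t_\alpha)^2.$$

Only columns that vanish on $Z$ can represent $\varphi^Z$. The Cauchy–Schwarz inequality and (2.5) yield

$$(\mathbf 1^\top\varphi^Z)^2\le\kappa\,\sigma(Z)\,\|\varphi^Z\|_A^2,\qquad\|\varphi^Z\|_A^2\lesssim n+|Z|.\tag{4.2}$$

We first show that the usual types of preconditioners lose a power of $n$.

**Theorem 4.2** *Let $T$ be a bound preserving preconditioner for the primal problem.*

*(i) If each column of $\pi T$ has at most $s$ nonzero entries, then $\kappa(T)\gtrsim n/s$. In particular, $\kappa(T)\gtrsim n$ if $T$ is invertible.*

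*(ii) Let $0<\theta\le1$. Suppose that the support of each nonzero column of $\pi T$ lies in a lattice square with $d_\alpha$ nodes per side and contains one with at least $\theta d_\alpha$ nodes per side. Then $\kappa(T)\gtrsim\theta\sqrt n$.*

*Proof:* (i) By (4.1), $\sigma(\emptyset)\lesssim sN$, and (4.2) gives the bound. An invertible $T$ induces a linear bijection of $\mathbb R_+^{\mathcal I}$ onto $\mathbb R^I_+$. This maps extreme rays to extreme rays, so $s=1$.

(ii) Put $s:=\lceil\sqrt n\,\rceil$, $d:=\lceil s/\theta\rceil$, and $Z:=I\cap s\mathbb Z^2$. Then $|Z|\le n+\sqrt n$ and $\mathbf 1^\top\varphi^Z\gtrsim N$. A column vanishing on $Z$ has $d_\alpha<d$, so it is supported in one of the windows $W=I\cap(dz+[0,2d)^2)$, $z\in\mathbb Z^2$. By Hölder's inequality and (2.4), the indicator of $W$ satisfies $\|\mathbf 1_W\|^2_{A^{-1}}\lesssim|W|^{3/2}$. Hence

$$\sigma(Z)\le\sum_W|T^\top\mathbf 1_W|^2\lesssim\sum_W|W|^{3/2}\lesssim dN,$$

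and (4.2) gives $\kappa\gtrsim n/d$. □

Part (ii) covers any union of nodal bases on nested uniform meshes, with arbitrary weights.

The next bound needs no assumption on $T$. A contact set of density $p$ calls for columns with about $1/p$ nonzero entries, and the budget (4.1) must be shared among $\log n$ different densities.

**Theorem 4.3** *Every bound preserving preconditioner for the primal problem has $\kappa(T)\gtrsim\log n$.*

*Moreover, for each such $T$ there is a functional $b$ for which the iteration*

$$v^0=0,\qquad v^{i+1}=T\,P\big(y^i-\tau_i\nabla(f\circ T)(y^i)\big)$$

*needs $\gtrsim\log n$ steps to halve the error in $f$. This holds for all $\tau_i\in(0,\|T\|^{-2}]$ and all choices of $y^i\in\mathcal B$ with $Ty^i=v^i$.*

*Proof:* Let $Z$ contain each node independently with probability $p\in\{2^{-1},\dots,2^{-k}\}$. If $t_\alpha$ has $s_\alpha$ nonzero entries, then

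$$\sum_pp\,\mathbb E\sigma(Z)\le\sum_\alpha|t_\alpha|^2\sum_pps_\alpha e^{-ps_\alpha}\lesssim N,$$

because the inner sum over dyadic $p$ is bounded by an absolute constant. Fix $p$ with $\mathbb E\sigma(Z)\lesssim N/(pk)$. By Markov's inequality, the events

$$\sigma(Z)>10\,\mathbb E\sigma(Z),\qquad|Z|>10pN,\qquad\sum_{x\in Z}\varphi_x>\tfrac34\mathbf 1^\top\varphi$$

have probabilities at most $1/10$, $1/10$, and $2/3$. Choose $Z$ for which none occurs. Since $n\le pN$, we have

$$\sigma(Z)\lesssim\frac N{pk},\qquad\|\varphi^Z\|_A^2\lesssim pN,\qquad\mathbf 1^\top\varphi^Z\ge\frac N8.\tag{4.3}$$

Now (4.2) gives $\kappa\gtrsim k$.

For the second statement, normalize the original $T$ by $\|T\|=1$. Then (4.1) holds for the columns of $\pi T$, so we can choose $p$ and $Z$ satisfying (4.3). Put

$$b(v):=p\,\mathbf 1^\top\pi v-\varrho\,\mathbf 1_Z^\top\pi v,\qquad\varrho>0.$$

Let $d^i$ be the change of $y^i$ in step $i$. The descent property of gradient projection gives $f(v^i)-f(v^{i+1})\ge\frac12|d^i|^2$. In particular $f(v^i)\le0$, which bounds $\|v^i\|$ independently of $\varrho$. For large $\varrho$, the partial derivative of $f\circ T$ at $y^i$ is therefore positive for every column of $\pi T$ that does not vanish on $Z$. By induction, $\pi v^i$ vanishes on $Z$ and the coefficients of these columns remain zero.

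Let $\Delta:=-\min_{\mathcal K}f$ be the initial error. Testing with multiples of the least extension of $\varphi^Z$ shows that $\Delta\gtrsim pN$. If $q$ steps halve the error, then

$$\frac\Delta2\le p\,\mathbf 1^\top\pi v^q\le p\sqrt{\sigma(Z)}\sum_{i<q}|d^i|\le p\sqrt{2q\Delta\,\sigma(Z)}.$$

Thus $q\gtrsim N/(p\,\sigma(Z))\gtrsim k$. □

## 5 Transition to a Quadtree

Sections 5–7 concern the condensed primal problem. Put $m:=4n=2^L$ and $\Lambda:=(\mathbb Z/m\mathbb Z)^2$. Let $\mathcal D$ be the quadtree of dyadic squares in $\{0,\dots,m-1\}^2$. A square $Q$ of *level* $j\in\{0,\dots,L\}$ has $\ell_Q=2^j$ nodes per side.

For $e,\mu\in\mathbb R^\Lambda$, let $\bar e_Q$ be the mean of $e$ on $Q$, and let $\mu(S):=\sum_{x\in S}\mu_x$. Put $c_\Lambda:=\bar e_\Lambda$, and put $c_Q:=\bar e_Q-\bar e_{\hat Q}$ if $Q$ has the parent $\hat Q$. Define

$$|e|_+^2:=\sum_{Q\in\mathcal D}\ell_Qc_Q^2,\qquad|\mu|_-^2:=\sum_{Q\in\mathcal D}\frac{\mu(Q)^2}{\ell_Q}.$$

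We look for a nonnegative matrix $T$ and a map $Y$ from $\mathbb R_+^\Lambda$ to nonnegative coefficients such that

$$TY(u)=u,\qquad|T^\top\mu|^2\le C_T|\mu|_-^2,\qquad|Y(u)-Y(u')|^2\le C_Y|u-u'|_+^2.\tag{5.1}$$

**Lemma 5.1** *Let $T$ and $Y$ satisfy (5.1), and let $q\ge L^2$ be odd. Then $q$ translates of $T$ and $Y$, restricted as described below, give a condensed primal preconditioner and a splitting with $\kappa\lesssim C_TC_Y$.*

*Proof:* Let $\Delta_{i,r}$ be the forward difference with step $2^i$ in the $r$th coordinate. Put

$$\|z\|_\Lambda^2:=\frac{|z|^2}m+\sum_{i=0}^{L-1}\sum_{r=1}^22^{-i}|\Delta_{i,r}z|^2\asymp\frac{|z|^2}m+\sum_{x\ne x'}\frac{(z_x-z_{x'})^2}{\operatorname{dist}(x,x')^3}.\tag{5.2}$$

The two forms are equivalent because both have a Fourier symbol of order $m^{-1}+|\vartheta|$ at the frequencies $\vartheta\in(-\pi,\pi]^2$ of $\Lambda$.

*Step 1: the splitting.* For $Q$ of positive level,

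$$\sum_{\hat P=Q}\ell_Pc_P^2\le\frac2{\ell_Q}\sum_{x\in Q}(e_x-\bar e_Q)^2=\ell_Q^{-3}\sum_{x,x'\in Q}(e_x-e_{x'})^2.$$

Also $mc_\Lambda^2\le|e|^2/m$. Summing over $Q$ gives $|e|_+\lesssim\|e\|_\Lambda$.

For $0\le a<q$, translate $\mathcal D$, $T$, and $Y$ by $\lfloor am/q\rfloor(1,1)$ to get $\mathcal D_a$, $T_a$, and $Y_a$. Put $\widehat T:=q^{-1/2}(T_a)_a$ and $\widehat Y:=q^{-1/2}(Y_a)_a$. Then $\widehat T\widehat Y(u)=u$, and $\operatorname{Lip}(\widehat Y)^2\lesssim C_Y$ in the norm (5.2).

*Step 2: the norm of $\widehat T$.* Given $\mu$, define

$$z_{a,j}:=\sum_{Q\in\mathcal D_a,\ \ell_Q=2^j}\frac{\mu(Q)}{\ell_Q}\mathbf 1_Q,\qquad z_j:=\frac1q\sum_az_{a,j},\qquad b_j^2:=\frac{2^{-j}}q\sum_a|z_{a,j}|^2.$$

With $z:=\sum_jz_j$, we have $\mu^\top z=\sum_jb_j^2$ and $|\widehat T^\top\mu|^2\le C_T\sum_jb_j^2$. We claim that

$$2^{-i}|\Delta_{i,r}z_j|^2\le4\big(2^{-|i-j|}+q^{-1}\big)b_j^2.\tag{5.3}$$

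For $j\le i$, this follows from $|z_j|^2\le2^jb_j^2$. Let $j>i$. Then $|\Delta_{i,r}z_{a,j}|^2\le4\cdot2^{i-j}|z_{a,j}|^2$, since $z_{a,j}$ is constant on squares of side $2^j$. Moreover, $\Delta_{i,r}z_{a,j}(x)\ne0$ requires $am/q\in[x_r+1,x_r+2^i+1)$ modulo $2^j$. As $q$ is odd, the numbers $am/q$ run once through the multiples of $2^j/q$ modulo $2^j$. So at most $1+q2^{i-j}$ indices $a$ contribute at each $x$, and the Cauchy–Schwarz inequality proves (5.3).

From (5.3), the bound $m^{-1/2}|z_j|\le2^{(j-L)/2}b_j$, and Young's convolution inequality, we get

$$\|z\|_\Lambda^2\lesssim(1+L^2/q)\sum_jb_j^2\lesssim\mu^\top z.$$

Thus $\sum_jb_j^2$ is bounded by a constant times the squared dual norm of $\mu$. This proves $\|\widehat T\|^2\lesssim C_T$.

*Step 3: return to $I$.* Extend $u\in\mathbb R^I$ to $\mathcal Eu\in\mathbb R^\Lambda$ evenly and $2n$-periodically in $x_1$, evenly across $x_2=n$, and by zero outside the strip $0<x_2<2n$. The folding of the strip onto $I$ does not increase distances and is at most eight to one. For $x\in I$, the sum of $\operatorname{dist}(x,x')^{-3}$ over $x'$ outside the strip is of order $1/x_2$. Hence (2.4) and (5.2) give $\|\mathcal Eu\|_\Lambda\lesssim\|u\|_A$. They also give $\|z|_I\|_A\lesssim\|z\|_\Lambda$ for every $z$ supported in the strip.

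Keep the columns of $\widehat T$ that are supported in the strip, and restrict them to $I$. By nonnegativity, $\widehat Y(\mathcal Eu)$ vanishes on all other columns when $u\ge0$. It is therefore a splitting, and $\kappa\lesssim C_TC_Y$. □

In the next two sections, the coefficient space carries a diagonally weighted Euclidean norm, and $T^\top$ denotes the corresponding adjoint. Scaling the columns removes the weights and preserves the bounds.

## 6 Preconditioning by Digital Lines

Let $\mathcal R_j:=\mathbb F_2[t]/(t^j)$. In a square $Q$ of level $j$, identify a local coordinate having binary digits $d_0d_1\dots d_{j-1}$, where $d_0$ is the leading digit, with $\sum_id_it^i\in\mathcal R_j$. The *lines* of $Q$ are the $4^j$ sets

$$S=\{(x_1,ax_1+b):\ x_1\in\mathcal R_j\},\qquad a,b\in\mathcal R_j.$$

Each line has $|S|=2^j$ nodes, and each node lies on $2^j$ lines of $Q$. Lines of level $0$ are single nodes. We need two further properties.

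(a) *Each line of level $j\ge1$ is the union of two lines of different children of $Q$. Each line of a child is a half of exactly two lines of $Q$, called its parents.*

Indeed, write $x_1=d+tx_1'$ and $ad+b=d'+tb'$ with $d,d'\in\mathbb F_2$. The half with the leading digit $d$ is the line $x_2'=ax_1'+b'$ modulo $t^{j-1}$ in the child $(d,d')$. Conversely, a slope modulo $t^{j-1}$ has two lifts $a$, and each lift determines $b$.

(b) *Two distinct nodes of $Q$ lie on $2^j/\ell_P$ common lines if one is in the left half and the other in the right half of a dyadic square $P\subset Q$. Otherwise they lie on no common line.*

Indeed, the first coordinates must differ. Their difference is $t^{j-r}$ times a unit for some $r\ge1$. The equation for $a$ has $2^{j-r}$ solutions if the second coordinates agree modulo $t^{j-r}$, and none otherwise.

With sums over the lines of all squares, define

$$Ty:=\sum_S\frac{y_S}{|S|}\mathbf 1_S,\qquad|y|^2:=\sum_S\frac{y_S^2}{|S|}.$$

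For $u\ge0$, let $w_S:=\min_Su$. Put $Y(u)_S:=w_S$ on level $L$. On the other levels, put

$$Y(u)_S:=w_S-\tfrac12(w_{S'}+w_{S''}),$$

where $S'$ and $S''$ are the parents of $S$. Clearly $Y(u)\ge0$.

**Lemma 6.1** *These maps satisfy (5.1) with $C_T=L+1$ and $C_Y=12L^2$. Each of $T$, $T^\top$, and $Y$ can be evaluated in $O(m^2L)$ operations.*

*Proof:* Let $u_j:=2^{-j}\sum_{|S|=2^j}w_S\mathbf 1_S$. By (a), level $j<L$ contributes $u_j-u_{j+1}$ to $TY(u)$, and level $L$ contributes $u_L$. The sum is $u_0=u$.

We have $(T^\top\mu)_S=\mu(S)$. By (b), the lines of one square $Q$ give

$$\sum_S\frac{\mu(S)^2}{|S|}=\sum_{x\in Q}\mu_x^2+\sum_{P\subset Q,\ \ell_P\ge2}\frac{2\mu(P_{\rm left})\mu(P_{\rm right})}{\ell_P}\le\sum_{P\subset Q}\frac{\mu(P)^2}{\ell_P}.$$

Summing over $Q$ gives $C_T=L+1$.

Let $e=u-u'$. For a line $S$ of $Q$, put $M_S:=\max_{x\in S}|e_x-\bar e_Q|$. Since $e_x-\bar e_Q$ is the sum of $c_P$ over $x\in P\subsetneq Q$,

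$$M_S^2\le L\sum_{P\subsetneq Q,\ P\cap S\ne\emptyset}c_P^2.$$

By (a), a line that meets $P$ contains exactly $\ell_P$ of its nodes. Counting incidences shows that $P$ meets $\ell_P\ell_Q$ lines of $Q$. Hence, on each level $j$,

$$2^{-j}\sum_{|S|=2^j}M_S^2\le L|e|_+^2.\tag{6.1}$$

On $S$ and on either half of $S$, the difference $\min u-\min u'$ lies within $M_S$ of $\bar e_Q$. Below level $L$, this gives $|Y(u)_S-Y(u')_S|\le M_{S'}+M_{S''}$. By (a) and (6.1), each such level contributes at most $8L|e|_+^2$ to $|Y(u)-Y(u')|^2$. On level $L$, the difference is at most $M_S+|\bar e_\Lambda|$, which contributes at most $2(L+1)|e|_+^2$.

Finally, each level has $m^2$ lines. Sums and minima over lines are computed from the two halves, and $T$ is evaluated by the transposed recursion. □

## 7 Preconditioning by Branching Sets

To match Theorem 4.3, we must make $C_Y$ constant. We now join all pairs of generators from the preceding level, and we replace the minimum by a slightly larger quantity.

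For each $Q\in\mathcal D$, we define a finite set $\mathcal G_Q$ and vectors $g_\omega\ge0$, $\omega\in\mathcal G_Q$. For $Q=\{x\}$, there is a single vector $\delta_x$. For $Q$ of positive level, let $U_Q$ be the disjoint union of the sets $\mathcal G_P$ of its four children, and put

$$\mathcal G_Q:=U_Q\times U_Q,\qquad g_{(a,b)}:=g_a+g_b.$$

By induction, $|\mathcal G_Q|=16^{\ell_Q-1}$. With $\mathbb E_Q$ denoting the uniform average over $\mathcal G_Q$, define

$$Ty:=\sum_Q\ell_Q\,\mathbb E_Q(y_\omega g_\omega),\qquad|y|^2:=\sum_Q\ell_Q\,\mathbb E_Qy_\omega^2.$$

The splitting $y=Y(u)$ is defined from the leaves upwards. At a leaf $\{x\}$, put $w:=u_x$. Suppose that $w$ is known on $U_Q$, and let $\mathbb E_b$ be the uniform average over $b\in U_Q$. Put

$$\begin{aligned}\rho(s)&:=\mathbb E_b\max\{s-w_b,0\},\\ w_{(a,b)}&:=\min\{w_a,w_b\}+\tfrac14\rho(\min\{w_a,w_b\}),\\ y_a&:=w_a-\mathbb E_bw_{(a,b)}.\end{aligned}\tag{7.1}$$

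On $\mathcal G_\Lambda$, put $y:=w$.

These formulas define continuous piecewise linear functions of $u\in\mathbb R^\Lambda$. Indeed, on a polyhedral cell where all $w_a$ of one level are linear, the hyperplanes $w_a=w_b$ cut out smaller cells where their order is fixed and (7.1) is linear. We call the full-dimensional cells obtained after all $L$ levels the *cells of $Y$*.

**Lemma 7.1** *The map $Y$ is nonnegative on $\mathbb R_+^\Lambda$, and (5.1) holds with $C_T=L+1$ and $C_Y=2040$.*

*Proof: Step 1: reconstruction.* If $u\ge0$, then $w\ge0$. Since $\rho$ is nonnegative and nondecreasing,

$$y_a=\rho(w_a)-\tfrac14\mathbb E_b\,\rho(\min\{w_a,w_b\})\ge0.\tag{7.2}$$

By the symmetry of $w_{(a,b)}$,

$$\ell_Q\mathbb E_Q(wg)=2\ell_Q\mathbb E_a\big((w_a-y_a)g_a\big)=\sum_{\hat P=Q}\ell_P\mathbb E_P\big((w-y)g\big).$$

Summing over $Q$ gives $TY(u)=u$.

*Step 2: the constant $C_T$.* We have $(T^\top\mu)_\omega=\mu^\top g_\omega$, and by induction $\mathbb E_Q\,\mu^\top g=\mu(Q)/\ell_Q$. Since $a$ and $b$ are independent,

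$$\ell_Q\mathbb E_Q(\mu^\top g)^2=\sum_{\hat P=Q}\ell_P\mathbb E_P(\mu^\top g)^2+\frac{\mu(Q)^2}{2\ell_Q}.$$

Thus each level contributes at most $|\mu|_-^2$ to $|T^\top\mu|^2$.

*Step 3: the derivative on one square.* It suffices to bound the derivative of $Y$ in an arbitrary direction $e$ inside a cell. We denote this derivative by a dot.

Fix $Q$ of positive level. Order $U_Q$ by increasing $w$, breaking ties arbitrarily, and identify its elements with consecutive subintervals of $(0,1)$ of equal length. Let $\xi(r)$ be the step function with the values $\dot w_a-\bar e_Q$. Put

$$\Xi(r):=\int_0^r\xi,\qquad\psi(r):=r\xi(r)-\Xi(r),\qquad\eta:=\xi+\tfrac14\psi.$$

On the interval of $a$, the function $\psi(r)=\int_0^r(\xi(r)-\xi(s))\,ds$ is the derivative of $\rho(w_a)$. By (7.1) and (7.2), for $r$ and $r'$ in the intervals of $a$ and $b$,

$$\dot w_{(a,b)}-\bar e_Q=\eta(\min\{r,r'\}),\qquad\dot y_a=\psi(r)-\tfrac14\int_0^1\psi(\min\{r,s\})\,ds.\tag{7.3}$$

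The minimum of two independent uniform variables has the density $2(1-r)$. Hence

$$V_Q:=\mathbb E_Q(\dot w-\bar e_Q)^2=2\int_0^1(1-r)\eta^2,\qquad z_Q:=\mathbb E_Q(\dot w-\bar e_Q)=2\int_0^1(1-r)\eta.$$

Write $\eta=(1+r/4)\xi-\Xi/4$, use $2\xi\Xi=(\Xi^2)'$, and integrate by parts. The boundary terms vanish, and we obtain

$$\int_0^1(1-r)\eta^2=\int_0^1(1-r)\Big(1+\frac r4\Big)^2\xi^2-\int_0^1\Big(\frac18+\frac{3r}{16}\Big)\Xi^2.$$

Since $(1-r)(1+r/4)^2\le1-r/2$, it follows that

$$V_Q+2\gamma_Q\le2\int_0^1\xi^2,\qquad\text{where}\quad\gamma_Q:=\frac12\int_0^1r\xi^2+\frac18\int_0^1\Xi^2.\tag{7.4}$$

The gain $\gamma_Q$ controls both the coefficients and the mean $z_Q$. In the norm of $L^2(0,1)$, we have $\|\psi\|\le\|r\xi\|+\|\Xi\|\le\sqrt{10\gamma_Q}$. By (7.3) and Jensen's inequality, $\|\dot y\|\le(1+\sqrt2/4)\|\psi\|$. Moreover,

$$|z_Q|=\Big|2\int_0^1\Xi+\frac12\int_0^1(1-r)\psi\Big|\le2\|\Xi\|+\frac{\|\psi\|}{2\sqrt3}.$$

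Therefore

$$\mathbb E_a\dot y_a^2\le20\gamma_Q,\qquad z_Q^2\le50\gamma_Q.\tag{7.5}$$

*Step 4: summation.* At the leaves, put $V=z=\gamma=0$. Splitting $U_Q$ among the four children gives

$$\int_0^1\xi^2=\frac14\sum_{\hat P=Q}(V_P+2z_Pc_P+c_P^2).$$

By (7.5), $2z_Pc_P\le\gamma_P+50c_P^2$. Thus (7.4) yields

$$\ell_Q(V_Q+2\gamma_Q)\le\sum_{\hat P=Q}\ell_P(V_P+\gamma_P+51c_P^2).$$

When we sum over all $Q$ of positive level, the terms $\ell V$ telescope, and

$$mV_\Lambda+\sum_Q\ell_Q\gamma_Q\le51\sum_{P\ne\Lambda}\ell_Pc_P^2.$$

The children of $Q$ contribute $2\ell_Q\mathbb E_a\dot y_a^2\le40\ell_Q\gamma_Q$ to $|\dot y|^2$. The root contributes at most $2mV_\Lambda+2mc_\Lambda^2$. Altogether, $|\dot y|^2\le2040|e|_+^2$. □

This system has exponentially many columns. Most of them can be discarded.

**Lemma 7.2** *There are a nonnegative matrix with $m^{O(1)}$ columns and a nonnegative splitting that satisfy (5.1) with $C_T\lesssim L$ and $C_Y\lesssim1$.*

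*Proof:* Choose $Q\in\mathcal D$ uniformly, and then $\omega\in\mathcal G_Q$ uniformly. Put

$$t:=(|\mathcal D|\ell_Q)^{1/2}g_\omega,\qquad\zeta(u):=(|\mathcal D|\ell_Q)^{1/2}Y(u)_\omega.$$

By Lemma 7.1, $\mathbb E\,t\zeta(u)=u$ and $\mathbb E(\mu^\top t)^2\le(L+1)|\mu|_-^2$. On each cell of $Y$, we also have $\mathbb E(e^\top\nabla\zeta)^2\le2040|e|_+^2$.

The entries of $t$ and $\nabla\zeta$ are bounded by $m^{O(1)}$. For $\nabla\zeta$, note that (7.1) increases the Lipschitz constant of $w$ in the maximum norm by a factor of at most $3/2$ per level.

The total number $M_0$ of generators is $e^{O(m)}$. At each level, a cell in $\mathbb R^\Lambda$ is cut by at most $M_0^2$ hyperplanes. Hence $Y$ has at most $(M_0^2+1)^{Lm^2}=e^{O(m^4)}$ cells.

Put $\varepsilon:=1/m$. Apply Hoeffding's inequality [5] to each matrix entry, and take a union bound over the entries and the cells. This gives $M=m^{O(1)}$ samples $(t_i,\zeta_i)$ such that, on every cell, the sample means of

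$$tt^\top,\qquad t\nabla\zeta^\top,\qquad\nabla\zeta\nabla\zeta^\top$$

differ from their expectations by at most $\varepsilon$ in the spectral norm. Let $T_1:=M^{-1/2}(t_i)_i$ and $Y_1:=M^{-1/2}(\zeta_i)_i$. Since

$$|\mu|^2\le|\mu|_-^2,\qquad|e|^2=\sum_Q\ell_Q^2c_Q^2\le m|e|_+^2,\tag{7.6}$$

this pair satisfies the two inequalities in (5.1) with the constants $L+2$ and $2041$.

It remains to restore exact reconstruction. The defect $D(u):=T_1Y_1(u)-u$ is $\varepsilon$-Lipschitz in the Euclidean norm. If $u\ge0$ and $u_x=0$, then every term of $\mathbb E\,t_x\zeta(u)=0$ vanishes, so $D(u)_x=0$. Comparing any $u\ge0$ with $u-u_x\delta_x$, we get $|D(u)_x|\le\varepsilon u_x$. Consequently,

$$Y_2(u):=u-(1-\varepsilon)T_1Y_1(u)=\varepsilon u-(1-\varepsilon)D(u)$$

is nonnegative and $2\varepsilon$-Lipschitz. By (7.6), the matrix $(T_1,\mathrm{Id})$ and the splitting $((1-\varepsilon)Y_1,Y_2)$ have the required properties. □

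## 8 Optimality

We can now state the main results. Both concern the discretization of Section 2 and hold uniformly in $H$.

**Theorem 8.1** *With the infimum taken over all bound preserving preconditioners,*

$$\inf_T\kappa(T)\asymp\frac1h\quad\text{for the dual problem},\qquad\inf_T\kappa(T)\asymp\log\frac1h\quad\text{for the primal problem}.$$

*The primal order is attained with $h^{-O(1)}$ columns. Over invertible $T$, the primal infimum is of order $1/h$.*

*Proof:* The lower bounds are Theorems 4.1–4.3. For the upper bounds, use Lemma 3.2(ii) with isometric $E$ and $T_0$. The choice $T_c=\mathrm{Id}$, suitably scaled, gives an invertible $T$ with $\kappa\lesssim n$ for both problems, by (2.5). Lemmas 7.2 and 5.1, with $q\asymp L^2$, give a primal $T_c$ of polynomial size with $\kappa_c\lesssim L$. □

**Theorem 8.2** *The digital lines give an explicit condensed primal preconditioner $T_c$ and a splitting $Y_c$ with*

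$$\kappa(T_c,Y_c)\lesssim\log^3(1/h).$$

*They depend only on $h$, and each of $T_c$, $T_c^\top$, and $Y_c$ costs $O(N\log^3N)$ operations. For every load, every feasible initial vector, and every $\varepsilon\in(0,1)$, Algorithm 3.1 reduces the error in the energy by the factor $\varepsilon$ in*

*(i) $O\big(\log^{3/2}(1/h)\log(2/\varepsilon)\big)$ gradient steps for the condensed problem with the Hessian $A$;*

*(ii) $O\big(\|E\|^2(\kappa_0+\log^3(1/h))^{1/2}\log(2/\varepsilon)\big)$ gradient steps for (2.1), with any $E$ and $T_0$ as in Lemma 3.2(ii).*

*Proof:* Combine Lemmas 6.1 and 5.1, with $q$ the least odd integer not smaller than $L^2$. Then apply Lemmas 3.1 and 3.2(ii), choosing $\beta$ and $s$ according to the resulting bounds. □

In (i), a multiplication by $A$ amounts to one linear elastostatic problem with prescribed normal displacement on $\Gamma_c$. Its matrix never changes, and it has no inequalities that would restrict its preconditioning. In (ii), this solve is replaced by the extension $E$ and a linear preconditioner for the same problem.

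## 9 Comments and Conclusions

The obstruction noted in [3] is real for the Lagrange multipliers. No linear substitution that leaves only bounds improves on the order $1/h$, even with redundant variables. For the displacements, the bounds cost exactly one logarithm. Reaching this order requires both redundancy and coarse functions whose supports are not shape regular.

Our results are restricted to the cube with uniform dyadic meshes, and we have made no numerical experiments. The splitting in Theorem 8.1 is defined by averages over exponentially large sets, and we do not know how to evaluate it quickly. Whether the order $\log(1/h)$ can be attained at nearly linear cost remains open.

## References

[1] Badea, L., Tai, X.-C., Wang, J.: Convergence rate analysis of a multiplicative Schwarz method for variational inequalities. SIAM J Numer Anal **41**, 1052–1073 (2003).

[2] Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J Imaging Sci **2**, 183–202 (2009).

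[3] Bouchala, J., Dostál, Z., Sadowská, M.: Scalable Total BETI based algorithm for 3D coercive contact problems of linear elastostatics. Computing **85**, 189–217 (2009).

[4] Chen, L., Peng, R., Wang, D.: $\ell_2$-norm flow diffusion in near-linear time. arXiv:2105.14629 (2021).

[5] Hoeffding, W.: Probability inequalities for sums of bounded random variables. J Amer Statist Assoc **58**, 13–30 (1963).

[6] Garnett, J. B., Jones, P. W.: BMO from dyadic BMO. Pacific J Math **99**, 351–371 (1982).

[7] Götz, W. A., Druckmüller, H. J.: A fast digital Radon transform – an efficient means for evaluating the Hough transform. Pattern Recognition **29**, 711–718 (1996).

[8] Gräser, C., Kornhuber, R.: Multigrid methods for obstacle problems. J Comput Math **27**, 1–44 (2009).

[9] Griebel, M.: Multilevel algorithms considered as iterative methods on semidefinite systems. SIAM J Sci Comput **15**, 547–565 (1994).

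[10] Langer, U., Steinbach, O.: Boundary element tearing and interconnecting methods. Computing **71**, 205–228 (2003).

[11] Lyons, R.: Random walks, capacity and percolation on trees. Ann Probab **20**, 2043–2088 (1992).

[12] Natterer, F.: The Mathematics of Computerized Tomography. Teubner, Stuttgart, 1986.

[13] Niederreiter, H.: Random Number Generation and Quasi-Monte Carlo Methods. SIAM, Philadelphia, 1992.

[14] Papadopoulos, I. P. A., Brubeck, P. D.: Preconditioning proximal Galerkin: mesh and degree robust solvers for variational inequalities. arXiv:2610.13591 (2026).

[15] Park, J.: Additive Schwarz methods for convex optimization as gradient methods. SIAM J Numer Anal **58**, 1495–1530 (2020).

[16] Schöberl, J.: Solving the Signorini problem on the basis of domain decomposition techniques. Computing **60**, 323–344 (1998).

[17] Scott, L. R., Zhang, S.: Finite element interpolation of nonsmooth functions satisfying boundary conditions. Math Comp **54**, 483–493 (1990).

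[18] Steinbach, O.: Numerical Approximation Methods for Elliptic Boundary Value Problems. Finite and Boundary Elements. Springer, New York, 2008.

[19] Tai, X.-C.: Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities. Numer Math **93**, 755–786 (2003).

[20] A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization. Preprint, arXiv:2612.49630.
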